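# Minimax rates for specification testing in regression models with an arbitrary design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test a nonlinear parametric regression against Hölder alternatives of smoothness $s$ when the law of the $p$ regressors is unknown and may be singular or heavy-tailed. We find the minimax testing exponent for every $s$ and $p$, every tail index of the design and every integrability index of its density. The bounds match up to constants, except on the boundaries between regimes, where they match up to a factor $\log n$. For $s\ge p/4$, the rate $n^{-2s/(4s+p)}$ of Guerre and Lavergne holds over all designs with tail index above $\max(8s/3,\,3s-p/4)$, and this threshold cannot be lowered. For $s<p/4$, the rate over all designs on a cube is $n^{-3s/(4s+2p)}$. A single test attains all these rates up to logarithmic factors.

*Keywords:* Minimax approach, Specification testing, Random design.

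*JEL classification:* Primary C52; Secondary C14.

## 1 Introduction

Regressors in economic data are often discrete, clustered, nearly collinear or heavy-tailed. The minimax theory of specification tests, however, mostly concerns regressors that are spread evenly over a cube. Guerre and Lavergne (2000, 2002), building on Ingster (1993), assume a continuous density on $[0,1]^p$ that is bounded away from zero. They show that alternatives of smoothness $s>p/4$ can be uniformly detected at distance

$$n^{-2s/(4s+p)} \tag{1.1}$$

from the parametric model, and no closer. They also give an example with unbounded regressors and unbounded alternatives in which every test has trivial power.

Later work has refined this theorem in several ways. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) adapt to unknown smoothness. Ingster and Sapatinas (2009) obtain exact constants for ellipsoids under a known design. Lee, Huang, Hassani and Dobriban (2023) obtain (1.1) for every $s>0$ when testing calibration, with a density bounded above and below. All these results need a regular design. Baraud, Huet and Laurent (2003) allow any fixed design, but with homoscedastic Gaussian errors and a distance measured at the sample points.

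The aim of this paper is to remove the design assumption from the theorem of Guerre and Lavergne. We index designs by a tail exponent $\gamma\in(0,\infty]$ and an integrability exponent $q\in[1,\infty]$, where $q=1$ does not even require a density. We determine the minimax testing exponent for all $(s,p,q,\gamma)$. It has five regimes, of which (1.1) is one. We thereby find the range of designs over which (1.1) remains valid, and the rates that replace it elsewhere. To our knowledge, both are new.

The slower rates come from small regions that carry a large probability and on which the model is correct. Pairs of observations from these regions hide the pairs that would reveal misspecification elsewhere. This mechanism is known from the comparison of two discrete distributions, see Batu et al. (2013), Valiant (2011), Chan et al. (2014) and Diakonikolas and Kane (2016), and our lower bounds adapt their construction. The main difficulty is to obtain matching upper bounds, because under an arbitrary design no single binwidth is suitable and local polynomial fits can be degenerate. We use a ridge statistic built on polynomials at all scales at once.

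Section 2 sets out the model. Section 3 states the lower bounds, constructs the tests and compares the rates with earlier ones. Section 4 contains the proofs, and two appendices supply auxiliary computations.

## 2 Framework and assumptions

Fix $s,L>0$, $M>1$, $q\in[1,\infty]$ and $\gamma\in(0,\infty]$. Let $\mathcal X=\mathbb R^p$ if $\gamma<\infty$ and $\mathcal X=[-1,1]^p$ if $\gamma=\infty$. For $(X,Y)$ in $\mathcal X\times\mathbb R$, put $m(x)=\mathbb E[Y|X=x]$ and $\varepsilon=Y-m(X)$, and let $P_X$ be the law of $X$. We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L_2(P_X)$.

**Assumption D** *If $\gamma<\infty$, then $\mathbb P(|X|>t)\le Mt^{-\gamma}$ for all $t\ge1$. If $q>1$, then $X$ has a Lebesgue density $f$ whose $L_q$ norm is at most $M$.*

**Assumption I** *The observations are independent copies of $(X,Y)$, and $\mathbb E[\varepsilon^2|X]\le M$.*

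For $(q,\gamma)=(1,\infty)$, every probability measure on the cube is allowed. The conditional law of $\varepsilon$ may depend on $X$ in any way compatible with Assumption I.

Let $\ell$ be the largest integer strictly below $s$. The class $C_p(L,s)$ consists of the $\ell$ times differentiable functions on $\mathcal X$ that are bounded by $L$ and whose partial derivatives of order $\ell$ satisfy $|\partial m(x)-\partial m(x')|\le L|x-x'|^{s-\ell}$. The bound on $m$ excludes the example mentioned in the introduction. The parametric model is $\mathcal M=\{\mu(\cdot,\theta):\theta\in\Theta\}$.

**Assumption M** *$\Theta$ is a bounded subset of $\mathbb R^d$, $\mathcal M\subset C_p(L_{\mathcal M},s)$ for some $L_{\mathcal M}<L$, and*
$$|\mu(x,\theta)-\mu(x,\theta')|\le M(1+|x|)^M|\theta-\theta'|\quad\text{for all }x,\theta,\theta'.$$

We do not assume that $\theta$ is identified, since a degenerate design may prevent this.

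The null hypothesis $H_0$ is the set of laws of $(X,Y)$ that satisfy Assumptions D and I and have $m\in\mathcal M$. The alternative $H_1(\rho)$ is the set of laws that satisfy Assumptions D and I and have

$$m\in C_p(L,s),\qquad \inf_{\theta\in\Theta}\|m-\mu(\cdot,\theta)\|\ge\rho .$$

For a test $t_n\in\{0,1\}$, let

$$\alpha(t_n)=\sup_{H_0}\mathbb P(t_n=1),\qquad \beta(t_n,\rho)=\sup_{H_1(\rho)}\mathbb P(t_n=0).$$

Both suprema range over designs and error laws as well as regression functions. We fix a level $\alpha\in(0,1)$. A sequence $\rho_n$ is the *minimax testing rate* if every type-II error bound $\beta\in(0,1-\alpha)$ can be met asymptotically against $H_1(\kappa\rho_n)$ when $\kappa$ is large, and cannot be met when $\kappa$ is small.

## 3 Minimax rates for specification testing

### 3.1 Lower bounds for minimax testing rates

Put $\bar q=\min(q,2)$. For regular alternatives, $s\ge p/4$, define

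$$\zeta_0=\frac{2s}{4s+p},\qquad \zeta_1=\frac{4\gamma+p}{8\gamma+8p},\qquad \zeta_2=\frac{3\gamma}{6\gamma+4p}.$$

For irregular alternatives, $s<p/4$, keep the same $\zeta_2$ and define

$$\zeta_0=\frac{(4-\bar q)s}{4s+(3-\bar q)p},\qquad 
\zeta_1=\frac{6s\gamma+(q-1)(p\gamma+2s\gamma+4sp)}{(8s+4p)\gamma+(q-1)p(6\gamma+4p)},$$

where $q=\infty$ is understood as a limit. When $s<p/4$ and $q=1$, we delete $\zeta_1$ from the list, as it repeats $\zeta_0$. When $\gamma=\infty$, we delete $\zeta_1$ and $\zeta_2$. Let

$$\zeta=\min_i\zeta_i .$$

We say there is a *tie* if two exponents in the list attain this minimum. There is never a tie when $\gamma=\infty$.

**Theorem 1** *Under Assumptions D, I and M, for every $\beta\in(0,1-\alpha)$ there is $\kappa>0$ such that any test with $\alpha(t_n)\le\alpha+o(1)$ satisfies*
$$\beta(t_n,\kappa n^{-\zeta})\ge\beta+o(1).$$

The three exponents correspond to misspecification in the center of the design, in its intermediate tail and in its extreme tail. The proof uses standard normal errors under $H_0$ and uniformly sub-Gaussian errors under the alternative, so further moment conditions would not improve the rate.

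### 3.2 Minimax testing rates and a rate-optimal test

To describe our tests we suppose that there are $3n$ observations, which affects only constants. We split them into three subsamples of size $n$.

*Residuals.* Let $\mathcal M_n\subset\mathcal M$ correspond to a minimal net of $\Theta$ with mesh $\exp(-\log^2n)$. Cut the first subsample into $\lceil16\log(n\,\mathrm{Card}\,\mathcal M_n)\rceil$ blocks of equal size, discarding any remainder. Let $\widehat Z(\mu,\mu')$ be a median of the block averages of $(Y-\mu(X))^2-(Y-\mu'(X))^2$, and let

$$\widehat\mu\in\arg\min_{\mu\in\mathcal M_n}\max_{\mu'\in\mathcal M_n}\widehat Z(\mu,\mu').$$

This is a median-of-means estimator, as in Lecué and Lerasle (2020). On the third subsample $(X_i,Y_i)_{i\le n}$, put $\widehat U_i=Y_i-\widehat\mu(X_i)$.

*A statistic for each shell.* Let $A_0=[-1,1]^p$ and $A_k=\{2^{k-1}<|x|\le2^k\}$ for $k\ge1$. Put $V_k=2^{kp}$ and $w_k=2^{-k\gamma}$, with $w_0=1$. Partition $A_k$ into nested dyadic bins of side $2^{-j}$, for $j=0,\dots,J$.

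For a bin $B$ of level $j$ and center $x_B$, let $\phi_B(x)$ be the vector of the $D$ monomials of degree at most $\ell$ in $2^j(x-x_B)$, multiplied by $D^{-1/2}\mathbb 1(x\in B)$. Take weights $\omega_j$ proportional to $2^{j\nu}$, with $\sum_{j=0}^J\omega_j=1$. Stack all the vectors $\omega_j^{1/2}\phi_B(x)$ into one vector $\Phi(x)$, so that $|\Phi(x)|_2\le1$.

With $X_1',\dots,X_n'$ the regressors of the second subsample, set

$$G=\Big(I+\sum_{i=1}^n\Phi(X_i')\Phi(X_i')^\top\Big)^{-1},\qquad W(x,x')=\Phi(x)^\top G\,\Phi(x'),$$

$$T_k=\sum_{i\ne l}W(X_i,X_l)\,\widehat U_i\widehat U_l . \tag{3.1}$$

The matrix $G$ plays the role of the inverse bin counts in the statistic of Guerre and Lavergne. For $J=\ell=0$, it amounts to the flattening device of Diakonikolas and Kane (2016). Ridge-regularized test statistics also appear in Harchaoui, Bach and Moulines (2007) and Hagrass, Sriperumbudur and Li (2024).

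*Smoothing parameters.* Put $a=s/p$ and $g=\gamma/p$. We define a node $(u_i,v_i)$ for each exponent $\zeta_i$. In all cases,

$$u_0=0,\qquad (u_2,v_2)=\Big(\frac3{3g+2},\,0\Big).$$

If $a\ge1/4$, let

$$v_0=\frac2{4a+1},\qquad u_1=\frac1{g+1},\qquad v_1=\frac{u_1}{8a}.$$

If $a<1/4$, let

$$v_0=\frac{4-\bar q}{4a+3-\bar q},\qquad v_1=1+\frac{1-4a}{4a+2+(q-1)(3+2/g)},\qquad u_1=\frac{3-(4a+2)v_1}{3g+2}.$$

In this second case $v_0,v_1\in[1,2)$, and

$$v_1-1=gu_1/(q-1)\quad\text{for }q>1, \tag{3.2}$$

while nodes 0 and 1 coincide for $q=1$. In both cases, substitution gives

$$2\zeta_i=gu_i+2av_i\le1. \tag{3.3}$$

When $\gamma=\infty$, only node 0 is used and $gu$ is read as zero.

Let $v(\cdot)$ be the piecewise affine function on $[0,u_2]$ through the nodes, with node 1 left out if $1/4\le a\le1/2$. We use the shells $k\le k_n=\lfloor u_2\log_2(n)/p\rfloor$, where $k_n=0$ if $\gamma=\infty$. In shell $k$ we take

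$$J=\Big\lceil v\Big(\frac{kp}{\log_2n}\Big)\frac{\log_2n}{p}\Big\rceil,\qquad 
\nu=\begin{cases}3p/4-s&\text{if }a<1/4,\\ p/8&\text{if }1/4\le a\le1/2,\\ p/2-s&\text{if }a>1/2.\end{cases} \tag{3.4}$$

Thus a shell with volume of order $n^u$ is resolved down to bins with volume of order $n^{-v(u)}$.

*Critical values.* Let $q^\circ=0$ if $q\le2$ and $q^\circ=1-1/(q-1)$ otherwise. Define

$$\Gamma_{kj}=\min\Big\{V_k2^{jp},\ nw_k\omega_j,\ (n\omega_j)^{\bar q}\,2^{-jp(\bar q-1)}w_k^{q^\circ}\Big\},\qquad 
\Gamma_k=\log^6n+\Big(\sum_{j=0}^J\Gamma_{kj}^{1/2}\Big)^2,$$

$$\Pi_k=V_k\sum_{j=0}^J\frac{2^{j(p-2s)}}{\omega_j},\qquad 
r_k^2=w_k2^{-2Js}+\frac{\Gamma_k^{1/2}}n+\frac{\Gamma_k^{1/4}\Pi_k^{1/2}}n,\qquad \bar r=\sum_{k\le k_n}r_k . \tag{3.5}$$

The test $\tilde t_n$ rejects $H_0$ when $T_k>z\,(\bar r/r_k)\,\Gamma_k^{1/2}$ for some $k\le k_n$, where $z$ is a constant.

**Theorem 2** *Let $\tilde\rho_n=n^{-\zeta}$ if there is no tie, and $\tilde\rho_n=n^{-\zeta}\log n$ otherwise. Under Assumptions D, I and M, and for $z$ large enough,*

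*i. $\alpha(\tilde t_n)\le\alpha+o(1)$;*

*ii. for every $\beta\in(0,1-\alpha)$ there is $\kappa>0$ such that $\beta(\tilde t_n,\kappa\tilde\rho_n)\le\beta+o(1)$.*

Combining the two theorems and comparing the exponents gives the following.

**Corollary 3** *Under Assumptions D, I and M, the minimax testing rate is $n^{-\zeta}$ if there is no tie, and is determined within a factor $\log n$ otherwise. In particular:*

*i. Let $s\ge p/4$ and $\gamma^*=\max(8s/3,\,3s-p/4)$. For any $q$, the rate is (1.1) if $\gamma>\gamma^*$, and is slower by a power of $n$ if $\gamma<\gamma^*$.*

*ii. For designs on the cube, the rate is (1.1) if and only if $s\ge p/4$ or $q\ge2$.*

*iii. Over all designs on the cube, the rate is $\max\{n^{-2s/(4s+p)},\,n^{-3s/(4s+2p)}\}$.*

All the regimes occur. The minimum is $\zeta_0$ for $\gamma=\infty$ and $\zeta_2$ for small $\gamma$. It is $\zeta_1=7/16$ for $(s,p,\gamma)=(2,1,5)$, and $\zeta_1=9/56$ for $(s,p,\gamma,q)=(1,8,4,\infty)$.

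### 3.3 The case of a known design

Part of the loss relative to (1.1) is due to the spread of the design, and part to our ignorance of it. The next result separates the two.

**Theorem 4** *Suppose that tests may depend on $P_X$. Then Theorem 1 holds, and some test has the properties in Theorem 2, with $\zeta$ replaced by*
$$\zeta^*=\min\Big\{\frac{2s}{4s+p},\ \frac{\gamma}{2\gamma+p}\Big\}$$
*and with a tie meaning $\gamma=2s$.*

With a known design, $q$ plays no role and the tail threshold is $2s$. Moreover $\zeta_2<\gamma/(2\gamma+p)$ for finite $\gamma$. Hence, whenever $\zeta<2s/(4s+p)$, ignorance of the design costs a power of $n$.

### 3.4 Relations to other minimax rates

In regression estimation, Kohler, Krzyżak and Walk (2009) show that a moment of $X$ of order above $2s$ preserves the usual rate, even if the design is unknown. By Corollary 3, testing requires lighter tails. Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) study the effect of tails when testing a given density. Their null law is known, so their setting is closer to that of Theorem 4.

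Chan et al. (2014) show that comparing two laws on $N$ points at $L_1$ distance $\rho$ takes a sample of order $\max(N^{2/3}\rho^{-4/3},N^{1/2}\rho^{-2})$. This is the closest earlier result: the formal substitution $N=\rho^{-p/s}$ gives the exponents in Corollary 3-iii. That substitution does not prove an upper bound here. Our distance is weighted by the unknown design, and for $s>1$ a smooth alternative can have zero mean on every bin while being large in $L_2(P_X)$.

For $s\le p/4$, Guerre and Lavergne give the lower bound $n^{-1/4}$, which corresponds to a known error variance. When the variance is unknown, one can make the law of a single observation the same under the null and under a mixture of alternatives. We borrow this idea from work on functional and variance estimation, see Robins et al. (2009), Shen et al. (2020) and Aronow and Lopatto (2026). We claim no novelty for the extension of (1.1) to $s<p/4$ under a regular design.

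### 3.5 A test that needs no tuning

The test $\tilde t_n$ depends on the smoothness and on the design class. This dependence can be removed at a logarithmic cost. Consider all statistics $T$ of the form (3.1) with

$$0\le k,J\le3\log_2n,\qquad 0\le\ell\le\log n,\qquad \nu\log n\in\mathbb Z,\quad|\nu|\le\log n .$$

For each of them put $\widehat\Lambda^2=\sum_{i\ne l}W^2(X_i,X_l)$. The test $\widehat t_n$ rejects when $T>\widehat\Lambda\log^5n$ for at least one of these statistics. It does not involve $s$, $L$, $M$, $q$ or $\gamma$.

**Theorem 5** *Under Assumptions D, I and M, $\alpha(\widehat t_n)\to0$ and $\beta(\widehat t_n,n^{-\zeta}\log^5n)\to0$.*

### 3.6 Directions for future research

We have not determined the exact logarithmic factor at a tie, nor the exact price of adaptation. Assumption M covers the usual smooth models on a cube, and bounded models such as probit and logit on $\mathbb R^p$, but it excludes a linear model with unbounded regressors. Finally, our lower bounds use heteroscedastic errors, so the rates may improve if the variance is known to be constant.

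## 4 Proofs

The letter $C$ denotes positive constants that do not depend on $n$, on the shell or on the law of $(X,Y)$.

### 4.1 Proof of Theorem 1

**Some designs and small alternatives**

Take $u,v\ge0$ and $e\ge gu$ such that $u+v>0$ and $e+2av\le1$, with $u=0$ if $\gamma=\infty$. Put $R=\lceil n^{u/p}\rceil$ and $h=1/\lceil n^{v/p}\rceil$. Cut $[0,R]^p$ into $N=(R/h)^p$ cells of side $h$, so that $n^{u+v}\le N\le Cn^{u+v}$.

Each cell is independently declared *heavy* with probability $\pi$, and *light* otherwise. We use two versions of this construction. In the *plain* version, $\pi=0$ and we require

$$2-2e-4av\le u+v. \tag{4.1}$$

In the *masked* version, $\pi=n^c/(4N)$ and we require

$$\begin{gathered}0<c\le\min(u+v,\,1-gu),\qquad 1-e\le u+v,\\ (c-v)/q+v\le1,\qquad 4-4e-4av\le2(u+v)+c.\end{gathered} \tag{4.2}$$

Fix a small $\epsilon\in(0,1)$. Let $\widetilde P$ be the measure that spreads uniformly a mass $1$ on $[-1,0)^p$, a mass $\epsilon/n$ on each heavy cell and a mass $\epsilon n^{-e}/N$ on each light cell. The design $P_X$ is $\widetilde P$ divided by its total mass.

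Let $\varphi\ne0$ be a smooth function with compact support in $(-1/2,1/2)^p$. With independent random signs $\xi_B$, cell centers $x_B$ and a small $\eta>0$, put

$$\delta(x)=\eta h^s\sum_{B\text{ light}}\xi_B\,\varphi\Big(\frac{x-x_B}h\Big).$$

Fix $\mu_0\in\mathcal M$. Under the null, $Y-\mu_0(X)$ is standard normal given $X$. Under the alternative, its conditional density with respect to the standard normal law is $1+\delta(X)\psi(\cdot)$, where $\psi(t)=\mathrm{sign}(t)/\mathbb E|\mathcal N(0,1)|$. For small $\eta$ this is a density, with mean $\delta(X)$ and second moment one. Hence $m=\mu_0+\delta$ and Assumption I holds.

**Lemma 1** *For $\epsilon$ small enough there is $C$ such that, for every small $\eta$ and with probability tending to one, the null law belongs to $H_0$ and the alternative law belongs to $H_1(\eta\,n^{-(e+2av)/2}/C)$.*

**Proof:** i) *The design satisfies Assumption D.* In the masked version, with probability tending to one there are at most $n^c/2\le N/2$ heavy cells. We work on this event. In both versions, the cells then carry a total mass of at most $2\epsilon n^{-gu}$. For $\gamma<\infty$ this is at most $C\epsilon R^{-\gamma}$, which gives the tail condition for small $\epsilon$.

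The light cells have density and total mass at most $\epsilon$, so they contribute at most $\epsilon$ to the $L_q$ norm. The heavy cells have density at most $C\epsilon n^{v-1}$ on a volume at most $n^{c-v}$, so they contribute at most $C\epsilon$ by (4.2). Therefore the $L_q$ norm of $f$ is at most $1+C\epsilon\le M$.

ii) *The alternative is smooth.* The bumps have disjoint supports and $h\le1$, so $\delta\in C_p(C\eta,s)$. Thus $m\in C_p(L,s)$ once $C\eta\le L-L_{\mathcal M}$.

iii) *The alternative is far from $\mathcal M$.* Condition on the design. At least $N/2$ cells are light, so $\|\delta\|^2\ge\eta^2n^{-e-2av}/C$, and each cell carries at most a fraction $2/N$ of $\|\delta\|^2$.

Let $\mu\in\mathcal M_n$ and $\Delta=\mu-\mu_0$. Then $\int\delta\Delta\,dP_X$ is a Rademacher sum whose squared coefficients add up to at most $2\|\delta\|^2\|\Delta\|^2/N$. By Hoeffding's inequality, it exceeds $\|\delta\|\|\Delta\|/2$ with probability at most $\exp(-N/16)$. When it does not, $\|m-\mu\|^2\ge3\|\delta\|^2/4$.

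By Lemma 2-i in Appendix A and a union bound, the distance from $m$ to $\mathcal M$ is at least $(\sqrt3/2)\|\delta\|-1/n$ with probability tending to one. The term $1/n$ is negligible because $e+2av\le1$. □

**Main proof**

*Step 1: Poisson sampling.* Given the cell types and the signs, draw a Poisson process of regressors with intensity $2n\widetilde P$, and attach responses as above. With probability tending to one uniformly, there are at least $n$ points. In that case, $n$ of them chosen at random form an i.i.d. sample with design $P_X$, to which we apply $t_n$.

Let $\mathbb Q_0$ and $\mathbb Q_1$ be the laws of the process under the null and the alternative, averaged over types and signs. Lemma 1 gives

$$\alpha(t_n)+\beta\big(t_n,\eta n^{-(e+2av)/2}/C\big)\ge1-\chi^2(\mathbb Q_1,\mathbb Q_0)^{1/2}+o(1). \tag{4.3}$$

Both laws are products over the cells and $[-1,0)^p$, and they agree on the latter set. Hence $1+\chi^2(\mathbb Q_1,\mathbb Q_0)=(1+\chi_*^2)^N$, where $\chi^2_*$ is the divergence for one cell.

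*Step 2: The divergence for one cell.* The number of points in a cell is Poisson, with mean $2\epsilon$ if the cell is heavy and mean $\lambda=2\epsilon n^{1-e}/N$ if it is light.

Given $k$ points in a light cell, the likelihood ratio is $L_k=\frac12\prod_{i\le k}(1+Z_i)+\frac12\prod_{i\le k}(1-Z_i)$, where

$$Z_i=\eta h^s\varphi\big((X_i-x_B)/h\big)\,\psi\big(Y_i-\mu_0(X_i)\big).$$

Under the null, the $Z_i$ are independent and centered, with variance $\tau\le C\eta^2n^{-2av}\le1$. Therefore

$$\mathbb E_0(L_k-1)^2=\tfrac12\{(1+\tau)^k+(1-\tau)^k\}-1 .$$

This is zero for $k\le1$ and at most $2^k\tau^2$ for all $k$.

In the plain version, averaging over $k$ gives $1+\chi^2_*=\cosh(\lambda\tau)\le\exp(\lambda^2\tau^2/2)$. By (4.1), $N\lambda^2\tau^2\le C\eta^4$.

In the masked version, the null probability of $k$ points is at least $\pi\exp(-2\epsilon)(2\epsilon)^k/k!$. The probability of a light cell with $k$ points is at most $\lambda^k/k!$. Since $\lambda\le2\epsilon$ by (4.2),

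$$\chi^2_*\le\frac{\exp(2\epsilon)\,\tau^2}{\pi}\sum_{k\ge2}\frac{(\lambda^2/\epsilon)^k}{k!}\le\frac{C\lambda^4\tau^2}\pi .$$

Using (4.2) again, $N\chi_*^2\le C\eta^4n^{4-4e-4av-2(u+v)-c}\le C\eta^4$.

In both versions $\chi^2(\mathbb Q_1,\mathbb Q_0)\le\exp(C\eta^4)-1$. Taking $\eta$ small in (4.3) proves the claim of the theorem with $(e+2av)/2$ in place of $\zeta$.

*Step 3: Choice of the exponents.* We use the following values.

| Target | Case | $(u,v)$ | $e$ | Version |
|---|---|---|---|---|
| $\zeta_0$ | $a\ge1/4$ or $q\ge2$ | $(0,v_0)$ | $0$ | plain |
| $\zeta_0$ | $a<1/4$ and $q<2$ | $(0,v_0)$ | $0$ | masked, $c=q-(q-1)v_0$ |
| $\zeta_1$ | $a\ge1/4$ | $(u_1,0)$ | $1-3u_1/4$ | masked, $c=u_1$ |
| $\zeta_1$ | $a<1/4$ and $q>1$ | $(u_1,v_1)$ | $gu_1$ | masked, $c=1-gu_1$ |
| $\zeta_2$ | any $a$ | $(u_2,0)$ | $gu_2$ | masked, $c=1-gu_2$ |

In the first row, (4.1) is an equality. In the other rows, the last condition of (4.2) is an equality. The condition involving $q$ is an equality in the second row, and in the fourth by (3.2). It follows from $c\le1$ in the third and fifth rows.

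The first two conditions of (4.2) follow from $v\in[1,2)$ and $gu<1$ in the second and fourth rows. They follow from $1-gu_1=u_1$ in the third row and from $1-gu_2=2u_2/3$ in the fifth.

In every row, $e+2av$ is twice the target exponent. Choosing the row whose target is $\zeta$ completes the proof. □

### 4.2 Proof of Theorem 2

We condition on the first subsample. Then $\delta=m-\widehat\mu$ is a fixed element of $C_p(2L,s)$, and $\widehat U_i=\delta(X_i)+\varepsilon_i$ has a bounded conditional second moment. For the shell $A_k$, put

$$\|\delta\|_k^2=\int_{A_k}\delta^2dP_X,\qquad b=\int\delta\,\Phi\,dP_X,\qquad \Sigma=\int\Phi\Phi^\top dP_X,$$

$$S_k=n(n-1)\,b^\top Gb,\qquad \Lambda_k^2=n^2\iint W^2\,dP_X\,dP_X=n^2\,\mathrm{tr}(G\Sigma G\Sigma).$$

**Preliminary results**

Given $G$, the statistic $T_k$ is a multiple of a U-statistic of order two. Hoeffding's variance formula bounds its conditional variance by $C(n^3\,b^\top G\Sigma Gb+\Lambda_k^2)$. The operator norm of $G^{1/2}\Sigma G^{1/2}$ is at most its Frobenius norm $\Lambda_k/n$, so

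$$\mathbb E[T_k|G]=S_k,\qquad \mathrm{Var}[T_k|G]\le C(S_k\Lambda_k+\Lambda_k^2). \tag{4.4}$$

The next three propositions hold for any $J$ and any positive weights with sum one. The first two use exchangeability in the manner of leave-one-out analyses of ridge regression, see Mourtada and Rosasco (2022).

**Proposition 6** *Under Assumption D, $\mathbb E\Lambda_k^2\le C\Gamma_k$.*

**Proof of Proposition 6:** Add two independent regressors $X'_{n+1}$ and $X'_{n+2}$ to the second subsample. Let $K$ be the Gram matrix of the $n+2$ vectors $\Phi(X'_i)$, and let $H=I-(I+K)^{-1}$. Equivalently,

$$H_{il}=\Phi(X_i')^\top\Big(I+\sum_{t\le n+2}\Phi(X'_t)\Phi(X_t')^\top\Big)^{-1}\Phi(X_l').$$

Let $W_2$ be the $2\times2$ matrix of values of $W$ at the two new points. By Woodbury's identity, the corresponding block of $H$ is $I-(I+W_2)^{-1}$. Hence

$$H_{n+1,n+2}=W(X'_{n+1},X'_{n+2})/\det(I+W_2).$$

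Since $W_2$ is positive semidefinite with diagonal entries at most one, the determinant lies in $[1,4]$. By exchangeability,

$$\mathbb E\Lambda_k^2\le16\,\mathbb E\sum_{i\ne l}H_{il}^2. \tag{4.5}$$

Call a bin $B$ of level $j$ *large* if $n\omega_jP_X(B)>1$. Write $K=K'+K''$, where $K'$ is the contribution of the large bins and $K''$ that of the others. Let $K^\circ$ be the diagonal part of $K''$. Off the diagonal, $H$ agrees with

$$\big[(I+K'')^{-1}-(I+K)^{-1}\big]+\big[(I+K^\circ)^{-1}-(I+K'')^{-1}\big].$$

The first bracket has eigenvalues in $[0,1]$ and rank at most that of $K'$. Its squared Frobenius norm is therefore at most $D$ times the number of large bins.

The second bracket equals $(I+K^\circ)^{-1}(K''-K^\circ)(I+K'')^{-1}$, so its Frobenius norm is at most that of $K''-K^\circ$. The contribution of level $j$ to $K''-K^\circ$ has expected squared Frobenius norm at most $(n+2)^2\omega_j^2\sum P_X(B)^2$, where the sum is over the bins of level $j$ that are not large.

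Minkowski's inequality and (4.5) now give

$$\mathbb E\Lambda_k^2\le C\Big(\sum_{j=0}^J\Xi_j^{1/2}\Big)^2,\qquad \Xi_j=\sum_{B\text{ of level }j}\min\{1,(n\omega_jP_X(B))^2\}.$$

It remains to show that $\Xi_j\le C\Gamma_{kj}$. We use $\min(1,t^2)\le t^r$ for $r=0$, $1$ and $\bar q$. The first two choices give the first two terms of $\Gamma_{kj}$, because there are at most $CV_k2^{jp}$ bins of level $j$ and $P_X(A_k)\le Cw_k$. If $q=1$, the third term is no smaller than the second. If $q>1$, Jensen's inequality gives

$$\sum_BP_X(B)^{\bar q}\le2^{-jp(\bar q-1)}\int_{A_k}f^{\bar q},$$

and $\int_{A_k}f^{\bar q}\le Cw_k^{q^\circ}$ by Assumption D and, for $q>2$, Hölder's inequality. □

**Proposition 7** *$\mathbb ES_k\le4n\|\delta\|_k^2$.*

**Proof of Proposition 7:** Let $X$ be an independent regressor and $G_+=(G^{-1}+\Phi(X)\Phi(X)^\top)^{-1}$. Then $G\Phi(X)=(1+W(X,X))\,G_+\Phi(X)$, and $W(X,X)\le1$. By exchangeability, and since $G_+\preceq G$,

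$$\mathbb E(b^\top G\Phi(X))^2\le\frac4{n+1}\,\mathbb E\,b^\top G_+(G_+^{-1}-I)G_+b\le\frac4n\,\mathbb E\,b^\top Gb .$$

Also $\mathbb E\,b^\top Gb=\mathbb E[\delta(X)\,b^\top G\Phi(X)]$, and $\Phi$ vanishes outside $A_k$. The Cauchy–Schwarz inequality gives $\mathbb E\,b^\top Gb\le4\|\delta\|_k^2/n$. □

**Proposition 8** *For every $\beta\in(0,1)$ there is $C_\beta\ge1$ such that, if $t\ge C_\beta$ and $\|\delta\|_k^2\ge t\,r_k^2$, then*
$$\mathbb P\big(T_k\ge t\,\Gamma_k^{1/2}/C_\beta\big)\ge1-\beta .$$

**Proof of Proposition 8:** Let $\delta_j$ be the function that equals, on each bin of level $j$, the Taylor polynomial of $\delta$ of degree $\ell$ at the center of the bin, and that vanishes outside $A_k$. On $A_k$ we have $|\delta-\delta_j|\le C2^{-js}$. Hence $|\delta_0|\le C$ and $|\delta_j-\delta_{j-1}|\le C2^{-js}$.

All norms on the polynomials of degree at most $\ell$ on a unit cube are equivalent. The decomposition $\delta_J=\delta_0+\sum_{j=1}^J(\delta_j-\delta_{j-1})$ therefore yields a vector $y$ with

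$$\delta_J=y^\top\Phi,\qquad |y|_2^2\le C\sum_{j=0}^J V_k2^{jp}\,\frac{2^{-2js}}{\omega_j}=C\Pi_k .$$

For $t$ large, $\|\delta-\delta_J\|_k^2\le Cw_k2^{-2Js}\le\|\delta\|_k^2/4$. It follows that

$$y^\top b=\int\delta\,\delta_J\,dP_X\ge\tfrac12\|\delta\|_k^2,\qquad 
\mathbb E\,y^\top G^{-1}y=|y|_2^2+n\|\delta_J\|^2\le C(\Pi_k+n\|\delta\|_k^2).$$

By the Cauchy–Schwarz inequality, $b^\top Gb\ge(y^\top b)^2/(y^\top G^{-1}y)$. Apply Markov's inequality to $y^\top G^{-1}y$ and, using Proposition 6, to $\Lambda_k^2$. With probability at least $1-\beta/2$, and for some $C'$ depending on $\beta$, we have $\Lambda_k\le C'\Gamma_k^{1/2}$ and

$$S_k\ge\frac1{C'}\min\Big\{\frac{n^2\|\delta\|_k^4}{\Pi_k},\ n\|\delta\|_k^2\Big\}\ge\frac{t\,\Gamma_k^{1/2}}{C'} .$$

The last step uses the second and third terms of $r_k^2$ in (3.5). On this event, (4.4) and Chebyshev's inequality show that $\mathbb P(T_k<S_k/2\,|\,G)\le\beta/2$ for $t$ large. □

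The last proposition is where the choice (3.4) enters. It is proved in Appendix B.

**Proposition 9** *Under (3.4), $\bar r\le C\tilde\rho_n$ and $\mathbb P(|X|>2^{k_n})\le C\tilde\rho_n^2$.*

**Main proof**

Part *i*. By Lemma 2-ii, outside an event of probability $1/n$ we have $n\|\delta\|^2\le C\log^2n$. Proposition 7 then gives $\mathbb E\sum_kS_k\le C\log^2n$. The $S_k$ are nonnegative, so with probability $1-O(1/\log n)$ we have $S_k\le\log^3n\le\Gamma_k^{1/2}$ for all $k$.

This event depends only on the first two subsamples. On it, (4.4) gives $\mathbb E[T_k^2|G]\le C(\Gamma_k+\Lambda_k^2)$. By Markov's inequality and Proposition 6,

$$\alpha(\tilde t_n)\le\frac C{z^2}\sum_{k\le k_n}\frac{r_k^2}{\bar r^2}+o(1)\le\frac C{z^2}+o(1).$$

It suffices to take $z^2\ge C/\alpha$. □

Part *ii*. Since $\widehat\mu\in\mathcal M$, we have $\|\delta\|\ge\kappa\tilde\rho_n$ under $H_1(\kappa\tilde\rho_n)$, whatever the first subsample. As $|\delta|\le2L$, Proposition 9 shows that, for $\kappa$ large,

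$$\sum_{k\le k_n}\|\delta\|_k^2\ge(\kappa^2-C)\tilde\rho_n^2\ge\frac{\kappa^2}C\,\bar r^2=\frac{\kappa^2}C\sum_{k\le k_n}\frac{\bar r}{r_k}\,r_k^2 .$$

Hence some $k\le k_n$, which does not depend on the last two subsamples, satisfies

$$\|\delta\|_k^2\ge t\,r_k^2\quad\text{with}\quad t=\frac{\kappa^2}{C}\,\frac{\bar r}{r_k}\ge\frac{\kappa^2}C . \tag{4.6}$$

Choose $\kappa$ so that $\kappa^2/C>C_\beta\max(1,z)$. By Proposition 8, $T_k$ exceeds its critical value with probability at least $1-\beta$. □

### 4.3 Proof of Theorem 4

In the plain version of Section 4.1 the design is not random, so the resulting bound applies to tests that know it. Take $(u,v,e)=(0,\,2/(4a+1),\,0)$ and, if $\gamma<\infty$, $(u,v,e)=(u^*,0,gu^*)$ with $u^*=2/(2g+1)$. Both choices satisfy (4.1) with equality, and they give the two exponents in $\zeta^*$.

For the upper bound, replace $G$ by the Moore–Penrose inverse of $n\Sigma$. Then $nW$ is the kernel of the orthogonal projection of $L_2(P_X)$ onto the piecewise polynomials of level $J$ on $A_k$. The bounds (4.4) still hold, and

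$$\Lambda_k^2\le CV_k2^{Jp},\qquad (n-1)\big(\|\delta\|_k^2-Cw_k2^{-2Js}\big)\le S_k\le n\|\delta\|_k^2 .$$

Propositions 6–8 therefore hold with $\Gamma_k=\log^6n+V_k2^{Jp}$ and $r_k^2=w_k2^{-2Js}+\Gamma_k^{1/2}/n$.

Replace $u_2$ by $u^*$ in the definition of $k_n$, and let $v(\cdot)$ be affine from $(0,2/(4a+1))$ to $(u^*,0)$. The identity $gu+2av=1-(u+v)/2$ holds at both ends of this segment, hence along it. So $r_k$ is at most a constant times a geometric progression that runs from $n^{-2s/(4s+p)}$ to $n^{-\gamma/(2\gamma+p)}$. Its ratio does not depend on $n$, and equals one only if $\gamma=2s$. Also $\mathbb P(|X|>2^{k_n})\le Cn^{-2\zeta^*}$. This gives Proposition 9 with $\zeta^*$ in place of $\zeta$, and the main proof of Theorem 2 applies unchanged. □

### 4.4 Proof of Theorem 5

Condition on the first two subsamples and on $X_1,\dots,X_n$, and put $\Delta=\sum_i\delta^2(X_i)$. Each $T$ is a quadratic form in the variables $\delta(X_i)+\varepsilon_i$, whose matrix has zero diagonal and Frobenius norm $\widehat\Lambda$. Its quadratic, linear and constant parts in $\varepsilon$ have second moments at most $2M^2\widehat\Lambda^2$, $4M\widehat\Lambda^2\Delta$ and $\widehat\Lambda^2\Delta^2$.

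There are $O(\log^5n)$ statistics, so the conditional probability of rejection is at most $C(1+\Delta)^2/\log^5n$. By Lemma 2-ii and Markov's inequality, $\Delta=O_{\mathbb P}(\log^2n)$ uniformly over $H_0$. Hence $\alpha(\widehat t_n)\to0$.

Under $H_1(n^{-\zeta}\log^5n)$, (4.6) holds for some $k$ with $\kappa=\log^4n$. For large $n$, the family contains a statistic with this $k$, the correct $\ell$, the value of $J$ in (3.4), and a value of $\nu$ within $1/\log n$ of that in (3.4). Since $J\le3\log_2n$, this change of $\nu$ alters $\omega_j$, $\Gamma_k$ and $r_k$ by bounded factors.

For any fixed $\beta$, Proposition 8 then gives $T\ge\Gamma_k^{1/2}\log^8n/(CC_\beta)$ with probability at least $1-\beta$. By Proposition 6, $\mathbb E\widehat\Lambda^2\le\mathbb E\Lambda_k^2\le C\Gamma_k$. The test thus rejects with probability at least $1-\beta-o(1)$, and $\beta$ is arbitrary. □

## Appendix A: Auxiliary results

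**Lemma 2** *Under Assumptions D, I and M, for $n$ large:*

*i. $\log\mathrm{Card}\,\mathcal M_n\le C\log^2n$, and each element of $\mathcal M$ is within $1/n$ of $\mathcal M_n$ in $L_2(P_X)$;*

*ii. under $H_0$, $\|\widehat\mu-m\|^2\le C\log^2(n)/n$ with probability at least $1-1/n$.*

**Proof of Lemma 2:** The bound on the cardinality holds because $\Theta$ is bounded. On $\{|x|\le n^{3/\gamma}\}$, an element of $\mathcal M$ differs from its neighbor in the net by at most $Cn^{3M/\gamma}\exp(-\log^2n)$. The complement has probability at most $Mn^{-3}$, and there the difference is at most $2L$. This proves *i*.

Put $\mathcal R(\mu)=\|\mu-m\|^2$. The variable

$$(Y-\mu(X))^2-(Y-\mu'(X))^2=(\mu'-\mu)(X)\,\big(2Y-\mu(X)-\mu'(X)\big)$$

has mean $\mathcal R(\mu)-\mathcal R(\mu')$ and variance at most $C\|\mu-\mu'\|^2$. A block average is more than two of its standard deviations from this mean with probability at most $1/4$. By Hoeffding's inequality, the median over $N_0$ blocks is that far with probability at most $\exp(-N_0/8)$. So, with probability at least $1-1/n$, all pairs in $\mathcal M_n$ satisfy

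$$|\widehat Z(\mu,\mu')-\mathcal R(\mu)+\mathcal R(\mu')|\le C\|\mu-\mu'\|\frac{\log n}{\sqrt n}\le\frac{\mathcal R(\mu)+\mathcal R(\mu')}2+\frac{C\log^2n}n .$$

Take $\mu^*\in\mathcal M_n$ with $\mathcal R(\mu^*)\le n^{-2}$. The definition of $\widehat\mu$ gives

$$\frac{\mathcal R(\widehat\mu)}2-\frac{C\log^2n}n\le\widehat Z(\widehat\mu,\mu^*)\le\max_{\mu'}\widehat Z(\mu^*,\mu')\le\frac{C\log^2n}n .\qquad\square$$

## Appendix B: Proof of Proposition 9

For $\gamma<\infty$, (3.3) gives $\mathbb P(|X|>2^{k_n})\le Cn^{-gu_2}=Cn^{-2\zeta_2}$. For $\gamma=\infty$ this probability is zero. It remains to bound $\bar r$.

*Step 1: Bounds for one shell.* Put $u=kp/\log_2n$ and $v=v(u)$. Then $V_k=n^u$, $w_k=n^{-gu}$ and $2^{Jp}\asymp n^v$. The weights satisfy $\omega_j\asymp2^{-(J-j)\nu}$ if $\nu>0$ and $\omega_j\asymp2^{j\nu}$ if $\nu<0$. Summing geometric series gives $\Pi_k\le Cn^{u+\sigma v}$, where

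$$\sigma=1-2a\ \text{ if }a<1/4,\qquad \sigma=3/4-a\ \text{ if }1/4\le a\le1/2,\qquad \sigma=0\ \text{ if }a>1/2 .$$

The first case uses $\nu<p-2s$. The second uses $p-2s\le\sigma p$ and $\nu<\sigma p$.

Next, $(\sum_j\Gamma_{kj}^{1/2})^2\le Cn^c$ for each of the following values of $c$:

$$c_1=u+v,\qquad c_2=1-gu,$$
$$c_3=\bar q-(\bar q-1)v-q^\circ gu\quad(\text{if }a<1/4),\qquad c_4=u+\frac{1-u-gu}{a+1/2}\quad(\text{if }a>1/2).$$

The values $c_1$, $c_2$ and $c_3$ come from the three terms of $\Gamma_{kj}$. For $c_3$, the third term increases geometrically in $j$ because $\nu>p/2\ge p(\bar q-1)/\bar q$. For $c_4$, the first term increases and the second decreases geometrically in $j$, and they cross at a value of order $n^{c_4}$.

Each $c_i$ is positive at both ends of every segment on which we use it below, so the term $\log^6n$ in $\Gamma_k$ is absorbed. Thus $r_k^2\le C(n^{-E}+n^{-E'}+n^{-E''})$, where

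$$E=gu+2av,\qquad E'=1-\frac{c'}2,\qquad E''=1-\frac{u+\sigma v}2-\frac{c''}4,$$

and $c'$, $c''$ are any of the admissible values.

*Step 2: Values at the nodes.* On each segment of $v(\cdot)$ we fix $c'$ and $c''$, so that $E$, $E'$ and $E''$ are affine in $u$. By (3.3), $E=2\zeta_i$ at node $i$. We check that $E'\ge E$ and $E''\ge E$ at the ends of each segment.

*Case $a<1/4$.* Take $c'=c''=c_3$ between nodes 0 and 1, and $c'=c''=c_2$ between nodes 1 and 2. At node 1 we have $c_3=c_2$, by (3.2) if $q>1$ and directly if $q=1$.

At node 0, $E''=E$ by the definition of $v_0$. With $c''=c_2$, the equation $E''=E$ reads $(3g+2)u+(4a+2)v=3$, which holds at nodes 1 and 2. Finally,

$$E'=2E''-E+(gu+u+v-1).$$

The last term is nonnegative at all three nodes, since $v_0,v_1\ge1$ and $(g+1)u_2>1$.

*Case $1/4\le a\le1/2$.* Take $c'=c_1$ and $c''=c_2$. At node 0, $E=E'=E''=4a/(4a+1)$. At node 2, $E''=E=3g/(3g+2)$ and $E'=(3g+1/2)/(3g+2)$.

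*Case $a>1/2$.* Take $c'=c_1$ throughout, $c''=c_4$ between nodes 0 and 1, and $c''=c_2$ between nodes 1 and 2. At node 0,

$$E'=E=1-\frac1{4a+1},\qquad E''=1-\frac1{4a+2}.$$

At node 1 we have $c_4=c_2=u_1$, so

$$E''=E=1-\frac{3u_1}4,\qquad E'=1-\frac{u_1}2-\frac{u_1}{16a}\ge E .$$

Node 2 is as in the previous case.

*Step 3: Summation.* By Steps 1 and 2, $r_k\le Cn^{-E/2}$, where $E/2$ interpolates the $\zeta_i$ affinely between the nodes. If $\gamma=\infty$, only node 0 is involved and $\bar r=r_0\le Cn^{-\zeta_0}$.

Otherwise, on each segment the numbers $n^{-E/2}$ form a geometric progression in $k$, with $O(\log n)$ terms and a ratio that does not depend on $n$. If the exponents at the two ends differ, the sum is at most $Cn^{-\zeta}$. If they have a common value $\zeta'$, the sum is at most $Cn^{-\zeta'}\log n$. This is again $O(n^{-\zeta})$ unless $\zeta'=\zeta$, which is a tie. Hence $\bar r\le C\tilde\rho_n$. □

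## REFERENCES

ARONOW, P.M. and P. LOPATTO (2026): "Nearly-minimax variance estimation under rough random design," arXiv:2607.13170.

BALAKRISHNAN, S. and L. WASSERMAN (2019): "Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates," *Annals of Statistics*, 47.

BARAUD, Y., S. HUET and B. LAURENT (2003): "Adaptive tests of linear hypotheses by model selection," *Annals of Statistics*, 31.

BATU, T., L. FORTNOW, R. RUBINFELD, W.D. SMITH and P. WHITE (2013): "Testing closeness of discrete distributions," *Journal of the ACM*, 60.

CHAN, S.-O., I. DIAKONIKOLAS, G. VALIANT and P. VALIANT (2014): "Optimal algorithms for testing closeness of discrete distributions," *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

CHHOR, J. and A. CARPENTIER (2021): "Goodness-of-fit testing for Hölder-continuous densities: sharp local minimax rates," arXiv:2109.04346.

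DIAKONIKOLAS, I. and D.M. KANE (2016): "A new approach for testing properties of discrete distributions," *Proceedings of the IEEE Symposium on Foundations of Computer Science*.

GUERRE, E. and P. LAVERGNE (2000): "Minimax rates for nonparametric specification testing in regression models," working paper, revised April 2000.

GUERRE, E. and P. LAVERGNE (2002): "Optimal minimax rates for nonparametric specification testing in regression models," *Econometric Theory*, 18, pp. 1139–1171.

GUERRE, E. and P. LAVERGNE (2005): "Data-driven rate-optimal specification testing in regression models," *Annals of Statistics*, 33, pp. 840–870.

HAGRASS, O., B.K. SRIPERUMBUDUR and B. LI (2024): "Spectral regularized kernel two-sample tests," *Annals of Statistics*, 52.

HARCHAOUI, Z., F. BACH and E. MOULINES (2007): "Testing for homogeneity with kernel Fisher discriminant analysis," *Advances in Neural Information Processing Systems*, 20.

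HOROWITZ, J.L. and V.G. SPOKOINY (2001): "An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative," *Econometrica*, 69.

INGSTER, Y.I. (1993): "Asymptotically minimax hypothesis testing for nonparametric alternatives," Parts I–III, *Mathematical Methods of Statistics*, 2.

INGSTER, Y.I. and T. SAPATINAS (2009): "Minimax goodness-of-fit testing in multivariate nonparametric regression," arXiv:0910.0936.

KOHLER, M., A. KRZYŻAK and H. WALK (2009): "Optimal global rates of convergence for nonparametric regression with unbounded data," *Journal of Statistical Planning and Inference*, 139.

LECUÉ, G. and M. LERASLE (2020): "Robust machine learning by median-of-means: theory and practice," *Annals of Statistics*, 48.

LEE, D., X. HUANG, H. HASSANI and E. DOBRIBAN (2023): "T-Cal: an optimal test for the calibration of predictive models," *Journal of Machine Learning Research*, 24.

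MOURTADA, J. and L. ROSASCO (2022): "An elementary analysis of ridge regression with random design," *Comptes Rendus Mathématique*, 360.

ROBINS, J., E. TCHETGEN TCHETGEN, L. LI and A. VAN DER VAART (2009): "Semiparametric minimax rates," *Electronic Journal of Statistics*, 3.

SHEN, Y., C. GAO, D. WITTEN and F. HAN (2020): "Optimal estimation of variance in nonparametric regression with random design," *Annals of Statistics*, 48.

VALIANT, P. (2011): "Testing symmetric properties of distributions," *SIAM Journal on Computing*, 40.
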